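# Completeness Guarantees for Incomplete Ontology Reasoners: A Single Countermodel Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology reasoner that is incomplete in general may still return all answers to a particular query over a particular ontology, whatever the data. Cuenca Grau, Motik, Stoilos, and Horrocks proposed to certify this by finitely many tests, obtained by instantiating a rewriting of the query. Their main result has three parts, each with its own proof. Two parts assume a rewriting into a union of conjunctive queries, and concern monotonic reasoners that respect injective, or arbitrary, renamings of individuals. The third allows recursive, existential, and disjunctive rules, and concerns reasoners that behave like a first-order theory.

We treat all three parts by one short argument: a missed consequence has a countermodel, the countermodel violates a rule, and naming the violation yields a failed test. The first two parts are proved as published. The third is false as published, as an ontology with two axioms shows. We prove it after adding certain omitted unsatisfiability tests, which every complete reasoner must pass.

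## 1. Introduction

Scalable ontology reasoners often miss answers. An application with a fixed query $\mathcal Q$ and ontology $\mathcal T$, however, only needs a reasoner that is *$(\mathcal Q,\mathcal T)$-complete*, meaning that it misses nothing for these two inputs on any data set. A finite suite of tests is *exhaustive* for a class of reasoners if passing it guarantees this property.

Building on work by Stoilos, Cuenca Grau, and Horrocks (2010a, 2010b), Cuenca Grau, Motik, Stoilos, and Horrocks (2012), henceforth CMSH, construct such suites from a rewriting $\mathcal R$ of $\mathcal Q$ w.r.t. $\mathcal T$. Their main result consists of the following statements.

1. If $\mathcal R$ is a rewriting into a union of conjunctive queries (UCQ), its *full instantiation* is exhaustive for monotonic, weakly faithful reasoners (CMSH, Theorem 3.27).
2. If $\mathcal R$ is a UCQ rewriting, its *injective instantiation* is exhaustive for monotonic, strongly faithful reasoners (CMSH, Theorem 3.32).
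3. If $\mathcal R$ is any datalog$^{\pm,\vee}$ rewriting, its injective instantiation is exhaustive for first-order reproducible reasoners (CMSH, Theorem 3.43).

CMSH reach the first two statements through two characterisation theorems. This takes four proofs, each with separate branches for satisfiable and unsatisfiable data. For the third statement, they build four auxiliary programs from the rewriting and the reasoner, and combine seven entailments with the help of a Skolemisation result. We know of no simpler published treatment.

In this paper we replace these proofs by a single one. Instead of showing that the reasoner reproduces every rule of $\mathcal R$, we take one interpretation that witnesses a mistake and examine one rule that it violates. The characterisations and the auxiliary programs are then unnecessary. The branches on the satisfiability of the data also disappear, because we regard a reasoner that reports a contradiction as having derived everything.

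The argument exposes an error in the third statement, of which we know no earlier report. The published construction discards rules whose instantiated bodies contradict $\mathcal T$, although a reasoner may need these very rules to detect the contradiction. We keep such bodies as unsatisfiability tests. If there are none, our suite is the published one, and in no case do the added tests exclude a complete reasoner.

The ingredients of our proof are classical. Turning a rule body into a database goes back to Chandra and Merlin (1977), and to Sagiv and Yannakakis (1980) for unions of queries. Sagiv (1988) used such databases to test uniform containment of datalog programs one rule at a time. Reinterpreting fresh individuals is the semantic form of the theorem on constants (Shoenfield, 1967). More recently, Funk, Grosser, and Lutz (2025) read ABox–query examples as rules that an interpretation must satisfy, for the different purpose of fitting ontologies. The framework and the instantiations are due to CMSH. Our contribution is the common proof and the correction.

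Section 2 fixes the notation. In Section 3 we present the framework and the counterexample, and then give the entire proof in Sections 3.4 and 3.5, without assuming any result of CMSH. In Section 4, which the main proof does not use, we also recover the two characterisations; their necessity direction requires the tests to have finitely many certain answers.

## 2. Preliminaries

This section recalls the logical notions on which the framework rests.

### 2.1 Theories, Rules, and Queries

We use function-free first-order logic with a countably infinite set of *individuals* (constants). Different individuals may denote the same element. As in CMSH, equality is an ordinary predicate, axiomatised by the theories that use it. A *TBox* is a finite set of sentences, and an *ABox* is a finite set of facts $P(\vec a)$. We write $\mathsf{ind}(X)$ for the set of individuals in $X$.

A *renaming* $\mu$ is a finite partial map from individuals to individuals; applying it leaves individuals outside its domain unchanged. It *fixes* $X$ if $\mu(a)$ is defined and equals $a$ for each $a\in\mathsf{ind}(X)$.

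A (datalog$^{\pm,\vee}$) *rule* $r$ is a sentence $\forall\vec x.[\bigwedge\mathsf{body}(r)\to\mathsf{head}(r)]$. Its body is a finite set of atoms $P(\vec t)$ in which all of $\vec x$ occur. Its head is either $\bot$ or of the form

$$\bigvee_{i=1}^{k}\exists\vec y_i.\varphi_i,\tag{1}$$

where $k\ge1$ and each $\varphi_i$ is a conjunction of such atoms. Substitutions are applied to the variables $\vec x$ only.

Some predicates are reserved as *query predicates*, and these occur in no TBox, ABox, or rule body. A *UCQ* $\mathcal Q$ is a finite set of rules whose heads are single atoms with a common query predicate $Q$. Its *certain answers* are

$$\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)=\{\vec a\mid\mathcal T\cup\mathcal Q\cup\mathcal A\models Q(\vec a)\}.$$

If $Q$ has arity zero, the only possible answer is the empty tuple $()$.

A sentence $\gamma$ of the form (1) without query predicates can be posed as the UCQ $\mathcal Y_\gamma=\{\varphi_i\to Q'\mid1\le i\le k\}$, where $Q'$ is a new query predicate of arity zero. For each theory $\mathcal G$ that does not mention $Q'$,

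$$()\in\mathsf{cert}(\mathcal Y_\gamma,\mathcal G,\mathcal A)\quad\text{iff}\quad\mathcal G\cup\mathcal A\models\gamma.\tag{2}$$

Indeed, $\mathcal Y_\gamma$ is equivalent to $\gamma\to Q'$, and in a model of $\mathcal G\cup\mathcal A\cup\{\neg\gamma\}$ we may make $Q'$ false.

### 2.2 Rewritings

From now on, $\mathcal T$ is an arbitrary TBox and $\mathcal Q$ is an arbitrary UCQ with query predicate $Q$. We do not need the decidability assumption that CMSH call admissibility.

**Definition 2.1.** A *rewriting* of $\mathcal Q$ w.r.t. $\mathcal T$ is a triple $\mathcal R=\langle\mathcal R_D,\mathcal R_\bot,\mathcal R_Q\rangle$ of finite sets of rules, whose union we also denote by $\mathcal R$. The rules in $\mathcal R_D$ are entailed by $\mathcal T$ and mention neither $\bot$ nor a query predicate, those in $\mathcal R_\bot$ have head $\bot$, and $\mathcal R_Q$ is a UCQ with query predicate $Q$. For each ABox $\mathcal A$, we require:

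- **(R1)** $\mathcal T\cup\mathcal A$ is satisfiable iff $\mathcal R_D\cup\mathcal R_\bot\cup\mathcal A$ is satisfiable;
- **(R2)** if $\mathcal T\cup\mathcal A$ is satisfiable, then $\vec a\in\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)$ iff $\mathcal R\cup\mathcal A\models Q(\vec a)$.

If $\mathcal R_D=\emptyset$, then $\mathcal R$ is a *UCQ rewriting*.

## 3. Completeness Guarantees from Countermodels

We first restate the definitions of CMSH and show that one of their constructions must be amended. We then prove the main theorem.

### 3.1 Abstract Reasoners

**Definition 3.1.** An *abstract reasoner* $\mathsf{ans}$ is a computable function that takes a TBox from some class, an ABox, and a UCQ or a request to check satisfiability. We consider only reasoners whose class contains $\mathcal T$, and we suppress this argument. The reasoner either *rejects* an ABox $\mathcal A$, declaring $\mathcal T\cup\mathcal A$ unsatisfiable, or *accepts* it. If it accepts, then it returns for each UCQ $\mathcal Y$ a finite set $\mathsf{ans}(\mathcal Y,\mathcal A)$ of tuples of the appropriate arity.

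The reasoner is *$(\mathcal Q,\mathcal T)$-complete* if, for each $\mathcal A$ that it accepts, $\mathcal T\cup\mathcal A$ is satisfiable and $\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)\subseteq\mathsf{ans}(\mathcal Q,\mathcal A)$.

Reasoners are not assumed to be sound.

**Definition 3.2.** A reasoner is *$(\mathcal Q,\mathcal T)$-monotonic* if, whenever $\mathcal A\subseteq\mathcal A'$,

- **(M1)** if it rejects $\mathcal A$, then it rejects $\mathcal A'$; and
- **(M2)** if it accepts both, then $\mathsf{ans}(\mathcal Q,\mathcal A)\subseteq\mathsf{ans}(\mathcal Q,\mathcal A')$.

It is *strongly $(\mathcal Q,\mathcal T)$-faithful* if, for each $\mathcal A$ and each renaming $\mu$ that is defined on $\mathsf{ind}(\mathcal A)$ and fixes $\mathcal T$,

- **(F1)** if it rejects $\mathcal A$, then it rejects $\mu(\mathcal A)$; and
- **(F2)** if it accepts both and $\mu$ also fixes $\mathcal Q$, then $\mu(\mathsf{ans}(\mathcal Q,\mathcal A))\subseteq\mathsf{ans}(\mathcal Q,\mu(\mathcal A))$.

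It is *weakly $(\mathcal Q,\mathcal T)$-faithful* if (F1) and (F2) hold for all such $\mu$ that are injective. The classes $\mathcal C_w$ and $\mathcal C_s$ consist of the monotonic reasoners that are weakly and strongly faithful, respectively.

In the weak version of (F2), CMSH state the acceptance of $\mu(\mathcal A)$ as a conclusion. This is equivalent, by (F1) applied to $\mu^{-1}$.

**Definition 3.3.** A reasoner is *first-order reproducible* if, for each TBox in its class, there is a set of sentences $\mathcal F$ such that the reasoner accepts $\mathcal A$ exactly when $\mathcal F\cup\mathcal A$ is satisfiable, and in that case returns $\mathsf{cert}(\mathcal Y,\mathcal F,\mathcal A)$ for each UCQ $\mathcal Y$. These reasoners form the class $\mathcal C_f$.

Below, $\mathcal F$ is the theory associated with $\mathcal T$. As in CMSH, symbols of $\mathcal F$ that do not occur in $\mathcal T$ are private to the reasoner. In particular, $\mathcal F$ mentions no query predicate and none of the fresh individuals used to build tests.

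### 3.2 Test Suites

**Definition 3.4.** A *test suite* is a pair $\mathbf S=\langle\mathbf S_\bot,\mathbf S_Q\rangle$ of finite sets. The members of $\mathbf S_\bot$ are ABoxes unsatisfiable with $\mathcal T$. The members of $\mathbf S_Q$ are pairs $\langle\mathcal B,\mathcal Y\rangle$ of an ABox satisfiable with $\mathcal T$ and a UCQ. The suite is *$\mathcal Q$-simple* if each such $\mathcal Y$ is $\mathcal Q$.

A reasoner *passes* $\mathbf S$ if it rejects each member of $\mathbf S_\bot$ and, for each $\langle\mathcal B,\mathcal Y\rangle\in\mathbf S_Q$, either rejects $\mathcal B$ or returns all of $\mathsf{cert}(\mathcal Y,\mathcal T,\mathcal B)$. The suite is *exhaustive* for a class if each member of the class that passes it is $(\mathcal Q,\mathcal T)$-complete.

The two instantiations of a rewriting differ only in the substitutions that they permit.

**Definition 3.5.** Let $\mathcal R$ be a rewriting, let $K=\mathsf{ind}(\mathcal Q\cup\mathcal T\cup\mathcal R)$, and call the individuals outside $K$ *fresh*.

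- The *injective instantiation* $\mathbf I^{\mathcal R}$ permits one substitution $\lambda$, which sends the variables to distinct fresh individuals.
- The *full instantiation* $\mathbf E^{\mathcal R}$, defined for UCQ rewritings, permits all substitutions into a fixed finite set $I$. This set contains $K$ and $m$ fresh individuals, where $m$ is the largest number of variables in a rule of $\mathcal R$.

Each $r\in\mathcal R$ and permitted $\sigma$ give an ABox $\mathcal B=\sigma(\mathsf{body}(r))$ and a sentence $\beta=\sigma(\mathsf{head}(r))$, which contribute to the suite as follows.

1. If $r\in\mathcal R_\bot$, then $\mathcal B$ is put into $\mathbf S_\bot$.
2. If $\mathcal R_D\cup\mathcal R_\bot\cup\mathcal B$ is satisfiable, then $\mathbf S_Q$ receives $\langle\mathcal B,\mathcal Q\rangle$ when $r\in\mathcal R_Q$, and $\langle\mathcal B,\mathcal Y_\beta\rangle$ when $r\in\mathcal R_D$.
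3. In all other cases, $\mathcal B$ is discarded.

By (R1), both instantiations are test suites. They are $\mathcal Q$-simple when $\mathcal R_D=\emptyset$.

### 3.3 A Negative Result

Theorem 3.43 of CMSH asserts that $\mathbf I^{\mathcal R}$ is always exhaustive for $\mathcal C_f$. The following example refutes this.

**Example 3.6.** Let

$$\mathcal R_D=\{C(x)\to D(x)\},\qquad\mathcal R_\bot=\{D(x)\to\bot\},\qquad\mathcal R_Q=\mathcal Q=\{E(x)\to Q(x)\},$$

and let $\mathcal T=\mathcal R_D\cup\mathcal R_\bot$. Then $\mathcal R$ is trivially a rewriting. Put $c=\lambda(x)$. The ABox $\{C(c)\}$ is discarded, so the only tests in $\mathbf I^{\mathcal R}$ are $\{D(c)\}$ and $\langle\{E(c)\},\mathcal Q\rangle$.

Consider the reasoner that deletes from its input TBox all axioms other than $D(x)\to\bot$, and then reasons soundly and completely. It belongs to $\mathcal C_f$ and passes both tests. Yet it accepts $\{C(c)\}$, which is unsatisfiable with $\mathcal T$, so it is not $(\mathcal Q,\mathcal T)$-complete. ◇

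The published proof infers that a rule of $\mathcal R_D$ has a test because its instantiated body is satisfiable with $\mathcal F$. The construction, however, demands satisfiability with $\mathcal R_D\cup\mathcal R_\bot$. We therefore keep the bodies in question.

**Definition 3.7.** Let $\mathbf U^{\mathcal R}$ be the set of ABoxes $\lambda(\mathsf{body}(r))$ with $r\in\mathcal R_D$ that are unsatisfiable with $\mathcal R_D\cup\mathcal R_\bot$. The *amended instantiation* $\mathbf J^{\mathcal R}$ is obtained by adding $\mathbf U^{\mathcal R}$ to the first component of $\mathbf I^{\mathcal R}$.

By (R1), this is again a test suite, and it still has at most one test per rule.

### 3.4 Deriving Goals

We next introduce one notation for everything that a reasoner can report.

**Definition 3.8.** A *goal* is $\bot$, a fact $Q(\vec a)$, or a sentence of the form (1) without query predicates. Goals of the first two kinds are *basic*. Given a reasoner $\mathsf{ans}$, we write $\mathcal A\vdash\gamma$ if

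- $\mathsf{ans}$ rejects $\mathcal A$, or
- $\gamma=Q(\vec a)$ and $\vec a\in\mathsf{ans}(\mathcal Q,\mathcal A)$, or
- $\gamma$ is not basic and $()\in\mathsf{ans}(\mathcal Y_\gamma,\mathcal A)$.

The following two propositions express the assumptions on reasoners in this notation.

**Proposition 3.9.** *Let $\mathcal A$ and $\mathcal B$ be ABoxes and let $\beta$ be a basic goal. Let $\mu$ be a renaming defined on $\mathsf{ind}(\mathcal B)$ that fixes $\mathcal T$ and, unless $\beta=\bot$, also $\mathcal Q$. Assume that $\mathsf{ans}\in\mathcal C_s$, or that $\mathsf{ans}\in\mathcal C_w$ and $\mu$ is injective. If $\mathcal B\vdash\beta$ and $\mu(\mathcal B)\subseteq\mathcal A$, then $\mathcal A\vdash\mu(\beta)$.*

*Proof.* We may assume that $\mathsf{ans}$ accepts $\mathcal A$. It then accepts $\mu(\mathcal B)$ by (M1), and $\mathcal B$ by (F1). Hence $\beta=Q(\vec b)$ with $\vec b\in\mathsf{ans}(\mathcal Q,\mathcal B)$, and (F2) and (M2) give $\mu(\vec b)\in\mathsf{ans}(\mathcal Q,\mathcal A)$. □

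**Proposition 3.10.** *If $\mathsf{ans}\in\mathcal C_f$, then $\mathcal A\vdash\gamma$ iff $\mathcal F\cup\mathcal Q\cup\mathcal A\models\gamma$, for each ABox $\mathcal A$ and goal $\gamma$.*

*Proof.* If $\mathcal F\cup\mathcal A$ is unsatisfiable, both sides hold, so assume that it is satisfiable. For $\gamma=Q(\vec a)$, the claim is Definition 3.3. For other goals, $\mathcal Q$ may be dropped from the entailment: making $Q$ true everywhere satisfies $\mathcal Q$ and does not affect $\mathcal F$, $\mathcal A$, or $\gamma$. Both sides then fail for $\gamma=\bot$, and the remaining case follows from Definition 3.3 and (2). □

### 3.5 Testing Abstract Reasoners

We can now prove the main theorem. The idea is that a violation of a rule in an interpretation becomes a test as soon as the elements involved are given the names used in the suite.

**Theorem 3.11.** *Let $\mathcal R$ be a rewriting of a UCQ $\mathcal Q$ w.r.t. a TBox $\mathcal T$.*

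1. *If $\mathcal R$ is a UCQ rewriting, the $\mathcal Q$-simple suite $\mathbf E^{\mathcal R}$ is exhaustive for $\mathcal C_w$.*
2. *If $\mathcal R$ is a UCQ rewriting, the $\mathcal Q$-simple suite $\mathbf I^{\mathcal R}$ is exhaustive for $\mathcal C_s$.*
3. *The suite $\mathbf J^{\mathcal R}$ is exhaustive for $\mathcal C_f$.*

*Proof.* Suppose that a reasoner $\mathsf{ans}$ in the stated class passes the stated suite $\mathbf S$ but is not $(\mathcal Q,\mathcal T)$-complete. By (R1) and (R2), there are an ABox $\mathcal A$ and a basic goal $\alpha$ with

$$\mathcal R\cup\mathcal A\models\alpha\qquad\text{and}\qquad\mathcal A\nvdash\alpha.$$

*Take a countermodel.* We choose a model $M$ of $\mathcal A$ in which $\alpha$ is false. For Claim 3, Proposition 3.10 provides one that also satisfies $\mathcal F\cup\mathcal Q$. For Claims 1 and 2, the domain of $M$ is the set of individuals, each denoting itself, and the true facts are those of $\mathcal A$ and all $Q(\vec a)$ with $\vec a\in\mathsf{ans}(\mathcal Q,\mathcal A)$. Since $\mathsf{ans}$ accepts $\mathcal A$, a basic goal $\gamma$ holds in this $M$ iff $\mathcal A\vdash\gamma$.

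*Name a violation.* Since $\mathcal R\cup\mathcal A\models\alpha$, some rule $r\in\mathcal R$ has a true body and a false head in $M$ under some assignment $h$. Choose $r$ in $\mathcal R_D\cup\mathcal R_\bot$ if possible. For Claims 2 and 3, let $\sigma=\lambda$. For Claim 1, obtain $\sigma$ from $h$ by replacing its at most $m$ different values outside $K$ with distinct fresh individuals from $I$.

Reinterpret each fresh individual $\sigma(x)$ as $h(x)$, and call the resulting interpretation $N$. For $\mathcal B=\sigma(\mathsf{body}(r))$ and $\beta=\sigma(\mathsf{head}(r))$, we have

$$N\models\mathcal B\qquad\text{and}\qquad N\not\models\beta.\tag{3}$$

Moreover, $M$ and $N$ agree on each sentence that mentions no reinterpreted individual.

*Apply the test.* We check that $\mathcal B\vdash\beta$. If $r\in\mathcal R_Q$, then $N\models\mathcal R_D\cup\mathcal R_\bot\cup\mathcal B$ by the choice of $r$. Thus $\langle\mathcal B,\mathcal Q\rangle\in\mathbf S_Q$, and the tuple in $\beta$ is a certain answer by (R1) and (R2). If $r\notin\mathcal R_Q$, then either $\mathcal B\in\mathbf S_\bot$, or $r\in\mathcal R_D$ and $\langle\mathcal B,\mathcal Y_\beta\rangle\in\mathbf S_Q$; this is where Definition 3.7 is used. In the latter case, $()$ is a certain answer by $\mathcal T\models r$ and (2). As $\mathsf{ans}$ passes $\mathbf S$, we obtain $\mathcal B\vdash\beta$ in each case.

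*Conclude.* For Claim 3, $N$ is a model of $\mathcal F\cup\mathcal Q\cup\mathcal B$, so $N\models\beta$ by Proposition 3.10. This contradicts (3).

For Claims 1 and 2, let $\mu$ send each individual in $K\cup\mathsf{ind}(\mathcal B)$ to its denotation in $N$. This renaming is the identity on $K$, and it is injective in Claim 1 by the choice of $\sigma$. Since $N\models\mathcal B$ and $Q$ does not occur in $\mathcal B$, we have $\mu(\mathcal B)\subseteq\mathcal A$. The goal $\beta$ is basic because $\mathcal R_D=\emptyset$, so Proposition 3.9 gives $\mathcal A\vdash\mu(\beta)$. Hence $M\models\mu(\beta)$, that is, $N\models\beta$. This again contradicts (3). □

Claims 1 and 2 are Theorems 3.27 and 3.32 of CMSH. Claim 3 determines exactly what their unamended suite guarantees.

**Corollary 3.12.** *A reasoner in $\mathcal C_f$ that passes $\mathbf I^{\mathcal R}$ is $(\mathcal Q,\mathcal T)$-complete if and only if it rejects each ABox in $\mathbf U^{\mathcal R}$. In particular, $\mathbf I^{\mathcal R}$ is exhaustive for $\mathcal C_f$ when $\mathbf U^{\mathcal R}=\emptyset$.*

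*Proof.* If the reasoner rejects these ABoxes, it passes $\mathbf J^{\mathcal R}$, and Claim 3 applies. Conversely, the ABoxes are unsatisfiable with $\mathcal T$ by (R1), so a complete reasoner rejects them. □

The amendment therefore costs no strength. Whenever the conclusion of the published Theorem 3.43 is true, $\mathbf I^{\mathcal R}$ and $\mathbf J^{\mathcal R}$ are passed by the same members of $\mathcal C_f$.

## 4. Characterising Simple and Exhaustive Test Suites

Our proof bypasses Theorems 3.23 and 3.30 of CMSH, which describe exhaustive $\mathcal Q$-simple suites without reference to rewritings. Since these are of independent interest, we derive them here. For necessity we follow the idea of CMSH and use a reasoner that does only what the tests force it to do.

**Definition 4.1.** Let $\mathbf S$ be a $\mathcal Q$-simple test suite and let $\mathcal A$ be an ABox.

- $\mathbf S$ *covers $\bot$ on $\mathcal A$* if $\mu(\mathcal B)\subseteq\mathcal A$ for some $\mathcal B\in\mathbf S_\bot$ and some renaming $\mu$ with domain $\mathsf{ind}(\mathcal T\cup\mathcal B)$ that fixes $\mathcal T$.
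- $\mathbf S$ *covers $Q(\vec a)$ on $\mathcal A$* if $\mu(\mathcal B)\subseteq\mathcal A$ and $\mu(\vec b)=\vec a$ for some $\langle\mathcal B,\mathcal Q\rangle\in\mathbf S_Q$, some $\vec b\in\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal B)$, and some renaming $\mu$ with domain $\mathsf{ind}(\mathcal Q\cup\mathcal T\cup\mathcal B)$ that fixes $\mathcal Q\cup\mathcal T$.

The suite is *covering* if it covers $\bot$ on each ABox unsatisfiable with $\mathcal T$, and on each other ABox $\mathcal A$ it covers $Q(\vec a)$ for all $\vec a\in\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)$.

**Theorem 4.2.** *A covering $\mathcal Q$-simple suite is exhaustive for $\mathcal C_s$. Conversely, a $\mathcal Q$-simple suite $\mathbf S$ that is exhaustive for $\mathcal C_s$ is covering, provided that $\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal B)$ is finite for each $\langle\mathcal B,\mathcal Q\rangle\in\mathbf S_Q$. Both statements hold for $\mathcal C_w$ if the renamings in Definition 4.1 are required to be injective.*

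*Proof.* If a reasoner in the class passes $\mathbf S$, then $\mathcal A\vdash\alpha$ whenever $\mathbf S$ covers $\alpha$ on $\mathcal A$, by Proposition 3.9. For a covering suite, this implies completeness.

For the converse, let $\mathsf{ans}$ reject $\mathcal A$ iff $\mathbf S$ covers $\bot$ on $\mathcal A$, and let $\mathsf{ans}(\mathcal Q,\mathcal A)$ consist of the $\vec a$ for which $\mathbf S$ covers $Q(\vec a)$ on $\mathcal A$. For other TBoxes it always accepts, and for other queries or TBoxes it returns $\emptyset$. The finitely many pairs $(\mathcal B,\vec b)$ can be stored in a table, and only finitely many renamings need to be tried, so $\mathsf{ans}$ is an abstract reasoner.

Each such $\vec b$ uses only individuals of $\mathcal Q\cup\mathcal T\cup\mathcal B$, since varying any other individual would give infinitely many certain answers. Coverage persists when $\mathcal A$ grows and, by composition, under the renamings in (F1) and (F2). Hence $\mathsf{ans}$ belongs to the class. Identity renamings show that it passes $\mathbf S$, so it is $(\mathcal Q,\mathcal T)$-complete.

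It follows that $\mathbf S$ is covering, once we know that $\mathsf{ans}$ accepts each $\mathcal A$ satisfiable with $\mathcal T$. If $\mathcal B\in\mathbf S_\bot$ and $\mu$ witnessed rejection of such an $\mathcal A$, then a model of $\mathcal T\cup\mathcal A$ would become a model of $\mathcal T\cup\mathcal B$ by giving each $c\in\mathsf{ind}(\mathcal B)$ the denotation of $\mu(c)$. This is impossible by Definition 3.4. □

CMSH leave the finiteness condition implicit, as their proof computes the sets in question. It cannot be dropped when certain answers range over all individuals.

**Example 4.3.** Let $\mathcal T=\{\forall x.C(x)\}$ and $\mathcal Q=\{C(x)\to Q(x,x),\ P(x,y)\to Q(x,y)\}$, and let $\langle\emptyset,\mathcal Q\rangle$ be the only test. It has infinitely many certain answers, so a reasoner can pass only by rejecting $\emptyset$. A monotonic reasoner then rejects every ABox and is vacuously complete. The suite is thus exhaustive for $\mathcal C_w$ and $\mathcal C_s$, but it does not cover $Q(a,b)$ on $\{P(a,b)\}$ for $a\ne b$. ◇

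## 5. Conclusion

The three completeness guarantees have a common explanation: a countermodel to a missed consequence violates a rule of the rewriting, and the assumptions on the reasoner transfer this violation to a test. For UCQ rewritings, this proves the published guarantees for monotonic faithful reasoners unchanged. For first-order reproducible reasoners, it proves the guarantee for all datalog$^{\pm,\vee}$ rewritings, provided that unsatisfiable bodies of rules in $\mathcal R_D$ are kept as tests.
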